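# THE COST PER DIGIT OF A KERNEL-BASED INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION CAN BE EXPONENTIAL IN THE KERNEL PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-update algorithm of Fathi-Hafshejani and Fakharzadeh for Semidefinite Optimization (SDO), with kernel parameter $p\ge1$, a fixed update parameter and threshold $\tau=\kappa n$, where $\kappa>0$ is fixed. Its known iteration bound improves as $p$ grows to the order of $\log n$. We show that, on strictly complementary problems, the asymptotic coefficient of $\log\frac1\varepsilon$ behaves in the opposite way. For even $n\ge\max\{4,p^{9p}\}$ and the best step sizes not exceeding the exact line search step, its worst-case value is $\Theta(q^p)$, where $q=(e^{\sqrt{1+2\kappa}}-1)/(e-1)>1$. For linear optimization it is $\Theta(1)$. For exact line search and even $n\ge\max\{4,p^{20}\}$, we prove the lower bound $\Omega(\min\{q^p,\sqrt n/p^6\}\log\frac n\varepsilon)$. The lower bounds hold for all small $\varepsilon$, from a suitable starting point, on one problem of order $n$ whose central path is a straight line.

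**Keywords.** Kernel function; Semidefinite optimization; Large-update method; Line search; Lower bound.

**2020 Mathematics Subject Classification.** 90C51, 90C22, 90C60.

## 1. INTRODUCTION

Many primal-dual Interior-Point Methods (IPMs) for Linear Optimization (LO) have been carried over to Semidefinite Optimization (SDO) by the scaling of Nesterov and Todd [1], with unchanged iteration bounds. Peng, Roos and Terlaky [2] replaced the logarithmic barrier by steeper ones and reached the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods in both classes. Bai, El Ghami and Roos [3] gave a general analysis of such kernel functions for LO.

Fathi-Hafshejani and Fakharzadeh [4] proposed the kernel function
$$\psi(t)=\frac{t^2-1}{2}-\int_1^t u(x)\,dx,\qquad u(t)=\left(\frac{e-1}{e^t-1}\right)^p,\qquad p\ge1,\tag{1.1}$$
and proved the bound $O(pn^{\frac{p+1}{2p}}\log\frac n\varepsilon)$ for SDO. This bound favors $p$ of order $\log n$ over $p=1$. Their experiments favor $p=1$: in their Example 7.5, the average iteration counts for $p=1,2,2.5$ are $29.0$, $35.3$ and $40.4$. This suggests a question. If the problem is fixed and $\varepsilon\to0$, how many iterations does each further digit cost, and does a larger $p$ make it cheaper?

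The closest lower bounds that we know concern LO. Todd and Ye [5] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [6] forced the central path to visit all vertices of a Klee–Minty cube, and Mut and Terlaky [7] used such cubes to obtain exponents arbitrarily close to $\frac12$ for a predictor-corrector method. Allamigeon *et al.* [8] ruled out strong polynomiality for log-barrier methods. For a fixed problem, each of these results concerns a bounded range of accuracies.

For SDO, Kojima, Shida and Shindoh [9] gave an example indicating that fast local convergence requires the iterates to be forced toward the central path. Luo, Sturm and Zhang [10] obtained superlinear convergence under strict complementarity by shrinking the neighborhood; see [11] for later work. These papers treat predictor-corrector methods. Our upper bound borrows their idea of a shrinking neighborhood.

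In this paper, we answer the question for the algorithm of [4], with $\tau=\kappa n$ and steps that do not pass the minimizer of the proximity function along the search direction. Put
$$t_0=\sqrt{1+2\kappa},\qquad q=\frac{e^{t_0}-1}{e-1}>1,\qquad\text{so that}\quad u(t_0)=q^{-p}.$$
For even $n\ge\max\{4,p^{9p}\}$, we give a problem and a starting point for which every choice of such steps needs $\Omega(q^p)$ iterations per digit. A backtracking rule eventually attains $O(q^p)$ on every strictly complementary problem, and a variant attains $O(1)$ on every LO problem. Thus LO and SDO, which share the same classical bound, differ here by a factor exponential in $p$.

For $\tau=n$, $p=\log n$ and large even $n$, exact line search needs $\Omega(\sqrt n(\log n)^{-6}\log\frac n\varepsilon)$ iterations on the same problem, for all small $\varepsilon$. So the bound of [4] is attained up to logarithmic factors, although this problem has a unique, strictly complementary solution and a straight central path.

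Section 2 recalls the algorithm, and Section 3 treats the kernel function and the line search. The hard problem is introduced in Section 4, and its step sizes are estimated in Section 5. Section 6 analyzes the backtracking rule. The iteration bounds are derived in Section 7, and Section 8 contains some remarks.

We write $E$ for the identity matrix, $A\bullet B=Tr(AB^T)$, and $\|\cdot\|$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The parameters $\theta\in(0,1)$ and $\kappa>0$ are fixed. The constants in $O$, $\Omega$, $\Theta$, and the positive constants $c$, depend only on $\theta$ and $\kappa$. Constants denoted by $K$ may also depend on $n$, $p$ and the problem data. Both $c$ and $K$ may change from line to line.

## 2. PRELIMINARIES

Consider the problems
$$(P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\},$$
$$(D)\quad\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$
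with symmetric matrices of order $n$. The $A_i$ are linearly independent, and both problems are strictly feasible. The central path $(X(\mu),S(\mu))$ consists of the feasible pairs with $XS=\mu E$, $\mu>0$. The problem is *strictly complementary* if $X^*+S^*\succ0$ for some optimal pair. By LO we mean the case of diagonal data and a diagonal starting point. Then all iterates are diagonal, and strict complementarity always holds.

For a strictly feasible pair, let $D\succ0$ satisfy $D^2SD^2=X$, and put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad\Psi=\sum_{i=1}^n\psi(\lambda_i),\qquad\delta=\frac12\|\psi'(V)\|,$$
where $\lambda_i$ are the eigenvalues of $V$. Let $\Pi$ be the orthogonal projector onto $\mathcal N=\{M=M^T: DA_iD\bullet M=0\text{ for all }i\}$, and let $\Pi^\perp$ be the complementary projector. The search direction is
$$D_X=-\Pi\psi'(V),\quad D_S=-\Pi^\perp\psi'(V),\quad\Delta X=\sqrt\mu DD_XD,\quad\Delta S=\sqrt\mu D^{-1}D_SD^{-1}.\tag{2.1}$$

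**Algorithm 1** ([4]).

> **Input:** $\varepsilon>0$, $\theta$, $\tau=\kappa n$, and a strictly feasible pair with $\Psi\le\tau$ at $\mu=1$.
> **while** $n\mu>\varepsilon$ **do**
> $\quad\mu:=(1-\theta)\mu$;
> $\quad$**while** $\Psi>\tau$ **do**
> $\qquad$compute (2.1), choose $\alpha\in(0,1]$, and set $(X,S):=(X,S)+\alpha(\Delta X,\Delta S)$.

An inner iteration is also called a *step*, and $N(\varepsilon)$ is the total number of steps. For $\varepsilon\le n/2$ there are $J=\Theta(\log\frac n\varepsilon)$ outer iterations. An update of $\mu$ multiplies $V$ by $\beta=(1-\theta)^{-1/2}$. A *state* is a triple $(X,S,\mu)$ occurring before or after a step or an update. The subscript $+$ marks values after a step, and $f(\alpha)=\Psi_+-\Psi$.

We use three known results.

**Lemma 2.1** ([4, Sections 3–6]). *We have $\Psi\le2\delta^2$ and $f'(0)=-2\delta^2$. There is a default step $\tilde\alpha\in(0,1)$, a continuous function of $\delta$, such that every $\alpha\le\tilde\alpha$ is strictly feasible and satisfies $f(\alpha)\le-\alpha\delta^2$. After an update, $\Psi=O(n)$. If every step decreases $\Psi$ at least as much as the default step, an outer iteration has at most $L=O(pn^{\frac{p+1}{2p}})$ steps.*

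**Theorem 2.2** (Halická [12]). *Under strict complementarity, the central path extends analytically to $\mu=0$. In particular, its derivative is bounded near $\mu=0$.*

**Theorem 2.3** (Bai and Li [13]). *For $X,S\succ0$, the sum of the square roots of the $r$ smallest eigenvalues of $XS$ equals*
$$\inf\left\{\tfrac12Tr(U^TXU+W^TSW):\ U,W\in\mathbb R^{n\times r},\ U^TW=E\right\}.$$
*In particular, it is jointly concave in $(X,S)$.*

## 3. THE KERNEL FUNCTION AND THE LINE SEARCH

Put $g(t)=u(t)/t$, so that $\psi'(t)=t(1-g(t))$.

**Lemma 3.1.** *For $t>0$ the following hold.*

i) *The function $u$ is convex, and $t^pu(t)$ and $e^{pt}u(t)$ are decreasing. Moreover, $-tu'(t)\le p(1+t)u(t)$ and $t\le2u(t)^{-1/p}$.*

ii) *We have $\psi(t)\ge\frac{t^2-1}2-\frac1p$. If $p>1$, then $\psi(t)\le\frac{t^2-1}2+\frac{tu(t)}{p-1}$.*

*Proof.* The function $-u'(t)=pu(t)/(1-e^{-t})$ is decreasing, and $\max\{1,t\}\le t/(1-e^{-t})\le1+t$. Together with $e^t-1\ge t$, this gives i). By i), $\int_t^\infty u$ is at most $u(t)/p$, and also at most $tu(t)/(p-1)$ if $p>1$. This gives ii). □

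In particular, $tu(t)$ is decreasing. On $[\frac12,\infty)$, a shift of the argument by $O(1/p)$ changes $u$ by a bounded factor.

**Lemma 3.2.** *The function $f$ is convex on the interval of strictly feasible steps.*

*Proof.* Write $\psi(t)=\frac{t^2-1}2+\phi(t)$, where $\phi$ is convex and decreasing. The sum $\sum\lambda_i^2=X\bullet S/\mu$ is affine along the step. With the $\lambda_i$ in increasing order,
$$\sum\phi(\lambda_i)=\max_{0<t_1\le\dots\le t_n}\sum\big[\phi(t_i)-u(t_i)(\lambda_i-t_i)\big].$$
By Abel summation, $\sum u(t_i)\lambda_i$ is a nonnegative combination of the concave functions in Theorem 2.3. So the maximum is convex. □

**Definition 3.3.** The *exact line search step* $\alpha^*$ is the smallest minimizer of $f$ among the strictly feasible $\alpha\in(0,1]$. A step is *admissible* if $0<\alpha\le\alpha^*$.

For an admissible step, $f$ decreases on $[0,\alpha]$ and $f'(\alpha)\le0$. All steps below are admissible. Define
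$$v=\frac{\|V\|}{\sqrt n},\qquad\omega_i=\frac{\lambda_i^2}{v^2},\qquad\bar g=\frac1n\sum_{i=1}^n\omega_ig(\lambda_i).$$

**Lemma 3.4.** *Every run has the following properties.*

i) *In every state, $\Psi=O(n)$ and $v=\Theta(1)$. If $\Psi\le\tau$, then $v\le t_0+1/p$.*

ii) *Every step satisfies $v_+^2=v^2(1-\alpha+\alpha\bar g)$, and hence $v-v_+\le\alpha v$.*

iii) *The step sizes of any $j$ consecutive outer iterations sum to at least $cj-O(1)$.*

*Proof.* Lemma 2.1 bounds $\Psi$, and Lemma 3.1 ii) gives both upper bounds on $v$. By Jensen's inequality, the mean $\bar\lambda\le v$ of the eigenvalues satisfies $\psi(\bar\lambda)=O(1)$. Since $\psi(t)\ge-\log t-\frac12$ for $t\le1$, we get $v\ge c$.

Part ii) follows from $nv_+^2=(V+\alpha D_X)\bullet(V+\alpha D_S)$ and $D_X\bullet D_S=0$. Finally, each update raises the bounded quantity $v$ by at least $c$, and each step lowers it by at most $O(\alpha)$. This proves iii). □

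## 4. A PROBLEM WITH A STRAIGHT CENTRAL PATH

Let $n=2k+2\ge4$, and let $H=\mathrm{diag}(1,\dots,1,-\sqrt k)$ have order $k+1$. Consider
$$(P_n)\qquad\min\left\{Tr(W):\ X=\begin{pmatrix}E&Y\\Y^T&W\end{pmatrix}\succeq0,\ \ H\bullet Y=0\right\}.$$
This is the semidefinite form of minimizing $\|Y\|^2$ over a hyperplane through the origin. The dual maximizes $-Tr(U)$ over $S=\begin{pmatrix}U&\eta H\\\eta H&E\end{pmatrix}\succeq0$. The central path is
$$X(\mu)=\mathrm{diag}(E,\mu E),\qquad S(\mu)=\mathrm{diag}(\mu E,E).$$
Its limit is the only optimal pair, and it is strictly complementary.

We use the pairs with $Y=\xi\,\mathrm{diag}(1,\dots,1,\sqrt k)$, $\eta=\xi$ and $W=U=\mathrm{diag}(a,\dots,a,d)$. After a permutation, such a pair consists of $k$ copies of
$$X_1=\begin{pmatrix}1&\xi\\\xi&a\end{pmatrix},\qquad S_1=\begin{pmatrix}a&\xi\\\xi&1\end{pmatrix},$$
and one copy of
$$X_2=\begin{pmatrix}1&\sqrt k\xi\\\sqrt k\xi&d\end{pmatrix},\qquad S_2=\begin{pmatrix}d&-\sqrt k\xi\\-\sqrt k\xi&1\end{pmatrix}.$$
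Put
$$w=\sqrt{\frac a\mu},\qquad x=\frac\xi{\sqrt\mu},\qquad s=\sqrt{\frac{d-k\xi^2}\mu},\qquad z=\frac xw,\qquad\Lambda=\frac{s^2}{w^2}+kz^2.$$
An update multiplies $w,x,s$ by $\beta$ and preserves $z$ and $\Lambda$. We also need the nonnegative numbers
$$\gamma_0=\frac{u(w-x)+u(w+x)}{2w},\qquad\gamma_1=\frac{u(w-x)-u(w+x)}{2x},\qquad\ell=\frac{kx^2(1+\gamma_1)^2}4,$$
with $\gamma_1=-u'(w)$ if $x=0$.

**Lemma 4.1.** *Algorithm 1 preserves this family of pairs. On it,*
$$\Psi=k[\psi(w-x)+\psi(w+x)]+2\psi(s),$$
*and a step gives*
$$w_+^2=w^2(1-\alpha+\alpha\gamma_0),\qquad x_+=x\Big(1-\frac{\alpha(1+\gamma_1)}2\Big),\qquad s_+^2=s^2-\alpha s\psi'(s)-\alpha^2\ell.\tag{4.1}$$
*Both $\Lambda$ and $s^2/w^2$ increase by at most $\alpha su(s)/w_+^2$ in a step, and neither increases if $s\ge w$.*

*Proof.* Every variation of $(a,\xi,d)$ respects the linear constraints. Since the direction is unique, it suffices to solve $D_X+D_S=-\psi'(V)$ by such a variation.

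In the first block, $D^2=\mathrm{diag}(a^{-1/2},a^{1/2})$ and $V=\begin{pmatrix}w&x\\x&w\end{pmatrix}$. The equation becomes $\Delta a=-a(1-\gamma_0)$ and $2\Delta\xi=-\xi(1+\gamma_1)$.

In the second block, $S_2$ is the adjugate of $X_2$, so $V=sE$. The equation is equivalent to $\Delta X_2S_2+X_2\Delta S_2=-\mu s\psi'(s)E$, that is, to $\Delta d-2k\xi\Delta\xi=-\mu s\psi'(s)$. This proves (4.1) and the formula for $\Psi$.

From (4.1),
$$w_+^2(\Lambda_+-\Lambda)=\alpha s^2(g(s)-\gamma_0)-\alpha kx^2(\gamma_0+\gamma_1),$$
$$s_+^2-w_+^2s^2/w^2=\alpha s^2(g(s)-\gamma_0)-\alpha^2\ell.$$
Convexity of $u$ gives $\gamma_0\ge g(w)$, and the last assertion follows. □

When $\gamma_0$ and $\gamma_1$ are negligible, a step multiplies $z$ by $(1-\alpha/2)/\sqrt{1-\alpha}>1$. So the first $k$ blocks drift away from the central path. The last block absorbs their total error $\alpha^2\ell$, and this forces short steps. The next section makes this precise.

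## 5. ESTIMATES FOR THE STEP SIZE ON $(P_n)$

In this section $p\ge p_0$, where $p_0$ is a sufficiently large constant depending on $\theta$ and $\kappa$, and $n\ge p^{20}$. We start at
$$\mu=1,\qquad w=s=1,\qquad x=1/p.\tag{5.1}$$
There $\Psi=O(n/p)\le\tau$ by Lemma 3.1.

In every state, $t=w\pm x$ satisfies $\psi(t)=O(1)$, so $\frac12\le t=O(1)$. If $t\le1$, Lemma 3.1 gives $u(t)-1\le3p\int_t^1u=O(p)$ and $t^{-p}\le u(t)$. Consequently,
$$u(w\pm x)=O(p),\quad w\ge\max\{\tfrac12,\tfrac1\beta\},\quad\gamma_0+|x|\gamma_1=O(p),\quad\ell=O(p^2k),\quad\Lambda=O(k).\tag{5.2}$$

Along a step, $s^2$ is a concave quadratic function of the step size. Its initial and final slopes are $h=su(s)-s^2$ and $\sigma=h-2\alpha\ell$. They satisfy
$$s_+^2-s^2=\tfrac\alpha2(h+\sigma),\qquad\sigma^2=h^2+4\ell(s^2-s_+^2).\tag{5.3}$$
By Lemma 3.1 i),
$$g(s)\ge2\ \Rightarrow\ h\ge\tfrac12su(s)\ge\tfrac12,\qquad\qquad g(s)<2\ \Rightarrow\ s\ge1-\tfrac1p.\tag{5.4}$$
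With $F(\alpha)=\psi(w_+-x_+)+\psi(w_++x_+)$, we have
$$f'(\alpha)=kF'(\alpha)+(1-g(s_+))\sigma.\tag{5.5}$$

The first lemma limits how far the last block can move into the barrier.

**Lemma 5.1.** *In every state, $R:=u(s)\sqrt{1+\Lambda}=O(p^3k)$.*

*Proof.* This holds at (5.1), and updates decrease $R$. We show that each step either does not increase $R$ or ends with $R_+=O(p^3k)$. As $\Lambda_+=O(k)$, we may assume that $u(s_+)\ge p^2\sqrt k$. In particular, $s_+<1$.

Suppose that $\sigma\ge0$. Then $s\le s_+$, and (5.3) and (5.4) give $s_+^2-s^2\ge\alpha su(s)/4$. By Lemma 4.1, $\Lambda_+-\Lambda\le O(s_+-s)$. Since $u(s_+)\le e^{-p(s_+-s)}u(s)$, we get $R_+\le R$.

Suppose that $\sigma<0$. By (4.1) and (5.2), $|F'(\alpha)|=O(p^2)$. As $f'(\alpha)\le0$, (5.5) gives $g(s_+)|\sigma|=O(p^2k)$. Also $1+\Lambda_+=O(1+\ell)$, because $s_+<1$ and $kx_+^2\le9\ell$. So it suffices to prove
$$|\sigma|\ge\frac cp\,s_+\sqrt{1+\ell}.\tag{5.6}$$

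If $s\le(1+1/p)s_+$, then $g(s)\ge2$ and $su(s)\ge cs_+u(s_+)$ by Lemma 3.1 i). Hence $h^2\ge cs_+^2p^4k\ge s_+^2(1+5\ell)$, and (5.3) gives (5.6).

If $s>(1+1/p)s_+$, then $s^2-s_+^2\ge s^2/p$, so $\sigma^2\ge h^2+4\ell s_+^2/p$. When $g(s)\ge2$, this gives $|\sigma|\ge\frac12$. When $g(s)<2$, concavity gives $|\sigma|\ge(s^2-s_+^2)/\alpha\ge1/(2p)$. In both cases (5.6) follows. □

We now describe the run under the condition
$$su(s)\le k/p^5,\tag{5.7}$$
which will be verified in Lemma 5.3.

**Lemma 5.2.** *Suppose that (5.7) holds in all states up to and including the one in which a given step begins. Then this step satisfies*
$$w\ge1,\qquad s^2=O(k/p^5),\qquad0<x_+\le x,\qquad z_+\ge z/2.$$
*If $x\le1/p$, then also $w\ge t_0-O(1/p)$, $\gamma_0+\gamma_1\le\frac12$, $w_+\le w-c\alpha$, and*
$$\log\frac{z_+}z\ge\frac{\alpha^2}8-O(\alpha pu(w)).\tag{5.8}$$

*Proof.* The ratio $s/w$ can increase only in a step that begins with $s<w$. Such a step ends with $s_+^2\le w^2+su(s)$. Since $w=\Theta(1)$, the bound on $s$ follows. For the remaining claims we use induction. The first step begins with $w\ge1$ and $x>0$. Assume this for the present step.

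Let $x>1/p$. Feasibility gives $\alpha^2\ell\le s^2+su(s)=O(k/p^5)$, so $\alpha(1+\gamma_1)=O(p^{-3/2})$ and $\alpha\gamma_0=O(p^{-1/2})$. The claims on $x_+$ and $z_+$ follow from (4.1). Moreover, $\alpha\psi''(1)\le1$ and $\psi'(w)\le\psi''(1)(w-1)$. Thus $w_+^2\ge w^2-\alpha w\psi'(w)\ge w\ge1$.

Let $x\le1/p$. By Lemma 3.1 ii),
$$\kappa n<\Psi\le k(w^2-1)+O(k/p),$$
so $w\ge t_0-O(1/p)$. Hence $\gamma_0+\gamma_1=O(pu(w))=O(pq^{-p})$, which is at most $\frac12$. This gives the claims on $x_+$ and $w_+$. Next,
$$\frac{z^2}{z_+^2}=1-\frac{\alpha^2(1+\gamma_1)^2/4-\alpha(\gamma_0+\gamma_1)}{(1-\alpha(1+\gamma_1)/2)^2},$$
and the denominator lies in $[\frac1{16},1]$. This proves (5.8), and therefore $z_+\ge z/2$.

It remains to show in this case that the next step begins with $w\ge1$, provided that (5.7) continues to hold. If $w_+<1$, consider the intermediate point of the step at which $w=1$. There $0<x\le1/p$, and the last eigenvalue lies between $\min\{s,s_+\}$ and $(s^2+su(s))^{1/2}$. Lemma 3.1 ii) gives $\Psi=O(n/p)\le\tau$ at this point. By admissibility, $\Psi_+\le\tau$. So an update comes next, and $\beta w_+\ge1$ by (5.2). □

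**Lemma 5.3.** *Condition (5.7) holds in every state if either $n\ge p^{9p}$ or all steps are exact line search steps.*

*Proof.* If $n\ge p^{9p}$, Lemmas 3.1 and 5.1 give
$$su(s)\le2u(s)^{1-1/p}=O(p^3k^{1-1/p})=O(k/p^6).$$

For exact line search, we prove by induction that $kz^2\ge p^{17}$. This holds at (5.1). As long as it holds, Lemma 5.1 and $su(s)\le\max\{1,u(s)\}$ imply (5.7), so Lemma 5.2 applies. Since $z_+\ge z/2$, it suffices to prove $z_+\ge z$ when $kz^2\le4p^{17}$.

In that case $x\le1/p$ and $\ell=O(p^{17})$. Consider any trial step $\alpha\le p^{-18}$. The numbers $w_+\pm x_+$ are at least $t_0-O(1/p)$ and decrease in $\alpha$ at a rate of at least $c$. So $F'(\alpha)\le-c$.

If $\sigma\ge0$, then $s_+\ge s$, and the last term of (5.5) is at most $h\le k/p^5$. If $\sigma<0$, then $h<2\alpha\ell<\frac12$. By (5.4) and (4.1), $s_+\ge1-2/p$, so that term is $O(s^2+1)=O(k/p^5)$. In both cases the trial step is strictly feasible and $f'(\alpha)<0$.

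Therefore $\alpha^*\ge p^{-18}$. As $pu(w)=O(pq^{-p})$, (5.8) gives $z_+\ge z$. □

Let $w_{\max}=O(1)$ be an upper bound for $w$, and put $z_0=1/(2pw_{\max})$.

**Lemma 5.4.** *If (5.7) holds in every state, then each step that begins with $z\ge z_0/2$ has $\alpha=O(p^6/\sqrt n)$.*

*Proof.* At the beginning of any step with $z=\Omega(1/p)$, the definition of $\ell$ and Lemma 5.1 give
$$\ell=\Omega(k/p^2),\qquad su(s)=O(p^4\sqrt k).\tag{5.9}$$

We claim that $s^2=O(p^{10})$ at the given step. If no earlier step began with $s<w$, then $s/w\le1$ by Lemma 4.1. Otherwise, mark the latest such step by primes. Neither $\Lambda$ nor $s/w$ has increased since its end. Hence
$$kz'^2\ge\Lambda'-1\ge\Lambda-O(k/p^5)=\Omega(k/p^2).$$
So (5.9) holds for the marked step too, and
$$(s'_+)^2\le w'^2+\frac{(s'u(s'))^2}{4\ell'}=O(p^{10}).$$
This proves the claim. The lemma now follows from (5.9) and the feasibility condition $\alpha^2\ell\le s^2+\alpha su(s)$. □

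**Lemma 5.5.** *Suppose that (5.7) holds in every state and that the first $J$ outer iterations are finite. If their step sizes sum to $T$, then*
$$\sum\alpha^2=O\Big(\frac{p^6}{\sqrt n}\,T+q^{-p}J\Big).$$

*Proof.* Let $Q=\log\min\{z,z_0\}$. Updates preserve $Q$, and $Q$ has its largest possible value at (5.1). Let $\chi=1$ for steps with $x\le1/p$, and $\chi=0$ otherwise. We claim that
$$Q_+-Q\ge\frac{\alpha^2}8-O\Big(\frac{p^6\alpha}{\sqrt n}\Big)-O(\chi\alpha pu(w)).\tag{5.10}$$
If $\chi=0$, then $z>2z_0$ and $Q_+=Q$, so (5.10) follows from Lemma 5.4. If $\chi=1$ and $z\ge z_0/2$, it follows from Lemma 5.4 and (5.8). If $z<z_0/2$, then $Q_+-Q\ge\min\{\log2,\log(z_+/z)\}$, and (5.8) suffices.

Steps do not increase $x$. So the steps with $\chi=1$ form a final segment of each outer iteration, and along this segment $w-w_+\ge c\alpha$. All but the last of these steps end with $w_+\ge t_0-O(1/p)$. Their total contribution is therefore
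$$\sum\alpha pu(w)=O\Big(p\int_{t_0-O(1/p)}^\infty u(t)\,dt\Big)=O(q^{-p}).$$
For the last step, the final term of (5.10) is at most $\alpha^2/16+O(p^2q^{-2p})\le\alpha^2/16+O(q^{-p})$. Summing (5.10) over all steps proves the lemma. □

## 6. A DAMPED STEP SIZE

We return to an arbitrary strictly complementary problem and arbitrary $p\ge1$. We use the centrality term of the Tanabe–Todd–Ye potential (see [14]),
$$\Phi=n\log v^2-\log\det V^2=\sum_{i=1}^n(\omega_i-1-\log\omega_i).$$
By Lemma 3.4 ii) and (2.1), its derivative along the search direction is $-G$, where
$$G=\sum_{i=1}^n(g(\lambda_i)-g(v))(1-\omega_i)\ \ge\ g(v)\sum_{i=1}^n(\omega_i^{-1}-1)(1-\omega_i)\ \ge\ g(v)\Phi.\tag{6.1}$$
The first inequality holds because $t^2g(t)$ is decreasing.

**Damped rule with cap $\hat\alpha\in\{1/p,1\}$.** In the $j$-th outer iteration, start from $\alpha=\min\{\alpha^*,\hat\alpha\}$ and halve $\alpha$ until
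$$\Phi_+\le\Phi-\frac\alpha2G+\frac\alpha j.\tag{6.2}$$

We allow the rule to be started in any state with $\Psi\le\tau$ and $\mu\le1$, with $j$ counted from there. In this section, $o(1)$ and "eventually" refer to $j\to\infty$ for fixed data and $p$. These statements, and the constants $K$, are uniform in the starting state. By Lemma 3.4 iii), we can fix $j_0=O(1)$ so that the step sizes of any $j_0$ consecutive outer iterations sum to at least $1$.

**Lemma 6.1.** *The $j$-th outer iteration has at most $Kj$ steps, and $\Phi=o(1)$.*

*Proof.* Since $\Psi=O(n)$, the matrices $V$ lie in a compact set of positive definite matrices. So $\Phi$, $\|D_X\|$, $\|D_S\|$ and $1/\tilde\alpha$ are at most $K$. By Lemmas 2.1 and 3.2,
$$-2\delta^2\alpha^*\le f(\alpha^*)\le-\tilde\alpha\delta^2,$$
so $\alpha^*\ge\tilde\alpha/2$. Thus an admissible step has $f(\alpha)\le-\min\{\alpha,\tilde\alpha/2\}\delta^2\le-\alpha/K$, and the step sizes of one outer iteration sum to at most $K$.

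By Taylor's formula, (6.2) holds for all $\alpha\le1/(Kj)$. This proves the first claim. By (6.1) and (6.2), $\Phi_+\le(1-\alpha/K)\Phi+\alpha/j$. Over $j_0$ outer iterations, $\Phi$ therefore becomes at most $e^{-1/K}\Phi+K/j$, and in between it rises by at most $K/j$. This proves the second claim. □

Put $Z=V/v-E$ and $\gamma=pu(v)$. Then $\|Z\|=o(1)$, and Taylor expansion gives, eventually,
$$\Phi=\Theta(\|Z\|^2),\qquad G=\Theta(\gamma\Phi).\tag{6.3}$$

**Lemma 6.2.** *Eventually every step has $v\ge t_0-o(1)$, $\gamma=O(1)$, $\alpha^*\ge c$, $\|D_X\|_2+\|D_S\|_2=O(1)$, and*
$$\|D_XD_S\|\le O(\|Z\|)+K\mu.\tag{6.4}$$
*For LO, the term $O(\|Z\|)$ can be replaced by $O(\gamma\|Z\|)$.*

*Proof.* A step begins with $\psi(v)\ge\kappa-o(1)$. So either $v\ge t_0-o(1)$, or $v\le t_-+o(1)$, where $t_-<1$ solves $\psi(t_-)=\kappa$. Call these steps high and low, respectively. We first treat a high step. For it, $\gamma=O(pq^{-p})=O(1)$.

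Let $\nu=\mu v^2$. Scale primal matrices by $\nu^{-1/2}D^{-1}(\cdot)D^{-1}$ and dual matrices by $\nu^{-1/2}D(\cdot)D$. Both $X$ and $S$ become $E+Z$, while $X(\nu)$ and $S(\nu)$ become $W$ and $W^{-1}$ for some $W\succ0$. The relations $(E+Z-W)\bullet(E+Z-W^{-1})=0$ and $\|E+Z\|^2=n$ give
$$(E+Z)\bullet(W+W^{-1}-2E)=\|Z\|^2.$$
Hence $\|W^{\pm1/2}-E\|=O(\|Z\|)$.

Let $T_X\in\mathcal N$ and $T_S\in\mathcal N^\perp$ be the scaled forms of $\nu X'(\nu)$ and $\nu S'(\nu)$. Differentiating $X(\nu)S(\nu)=\nu E$ shows that, for some symmetric $M$,
$$T_X=W^{1/2}MW^{1/2},\qquad T_S=W^{-1/2}(E-M)W^{-1/2}.$$
The symmetric matrix $M(E-M)$ is similar to $\nu X'(\nu)S'(\nu)$. By Theorem 2.2, $\|M(E-M)\|\le K\mu$, and so eventually $\|M\|_2\le2$. Thus $M$ and $E-M$ lie within $O(\|Z\|)$ of $\mathcal N$ and $\mathcal N^\perp$, respectively, and $\|\Pi E-M\|=O(\|Z\|)$. As $\|\psi'(V)-\psi'(v)E\|=O(\|Z\|)$, we obtain
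$$\|D_X+\psi'(v)M\|+\|D_S+\psi'(v)(E-M)\|=O(\|Z\|).$$
This proves (6.4) and the bound on the spectral norms.

Uniformly for $\alpha\in[0,1]$, we now have
$$(V+\alpha D_X)(V+\alpha D_S)=(v^2-\alpha v\psi'(v))E+o(1).$$
Since $0<vu(v)\le1$, the scalar factor equals $1$ at some $\alpha_1\in[1-v^{-2},1]$. This step is strictly feasible and gives $\Psi_+=o(1)$. Hence $\alpha^*=\alpha_1+o(1)\ge c$, and a high step ends with $v_+\ge1-o(1)$.

Low steps increase $v$ by Lemma 3.4 ii), and updates multiply it by $\beta$. So $v$ eventually exceeds $(1+t_-)/2$ and stays above this value. From then on, all steps are high.

For LO we use a standard estimate for the affine-scaling direction (compare [15]). Let $(X^*,S^*)$ be the strictly complementary limit of the central path, and let $P$ be the diagonal projector onto the support of $S^*$. Since $W=E+o(1)$, we have $\|PX\|\le K\mu$, while the other diagonal entries of $X$ are at least $1/K$.

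The matrix $X-X^*$ solves the homogeneous primal equations, and its $P$-part is $PX$. By linearity, there is a diagonal solution with the same $P$-part and norm at most $K\mu$. Scaling multiplies its $i$-th entry by $V_{ii}/X_{ii}$. So $PV$ lies within $K\mu$ of $\mathcal N$. Likewise, $(E-P)V$ lies within $K\mu$ of $\mathcal N^\perp$, and therefore $\|(\Pi V)(\Pi^\perp V)\|\le K\mu$. The claim follows from $\|\psi'(V)-(1-g(v))V\|=O(\gamma\|Z\|)$. □

**Lemma 6.3.** *Eventually, every admissible $\alpha\le\frac12$ satisfies*
$$\Phi_+\le\Phi-\alpha G+\alpha^2\big(O(\Phi)+K\mu\big).$$
*For LO, the term $O(\Phi)$ can be replaced by $O(G)$.*

*Proof.* Put $U=V-\alpha\psi'(V)$ and $B=U^{-1}D_XV^{-1}D_S$. Then
$$(V+\alpha D_X)V^{-1}(V+\alpha D_S)=U(E+\alpha^2B).$$
Let $r=1-\alpha+\alpha g(v)\in[\frac12,1]$ and $e_i=\alpha(g(\lambda_i)-g(v))/r=o(1)$. Taking determinants gives
$$\Phi_+-\Phi=n\log\Big(1+\frac1n\sum\omega_ie_i\Big)-\sum\log(1+e_i)-\log\det(E+\alpha^2B).$$
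The first two terms together are at most
$$\sum(\omega_i-1)e_i+\sum e_i^2\le-\alpha G+O(\alpha^2\gamma^2\Phi).$$

Each of $U^{-1}$ and $V^{-1}$ is a bounded multiple of $E$ plus a matrix of norm $O(\|Z\|)$. Expanding $B$ and using $Tr(D_XD_S)=0$, we get
$$\|B\|=O(\|D_XD_S\|+\|Z\|),\qquad|Tr(B)|=O(\|Z\|\|D_XD_S\|+\|Z\|^2).$$
For LO all factors commute, and the second summand of each estimate is absent. As $\|B\|=o(1)$, the logarithmic series gives
$$-\log\det(E+\alpha^2B)\le\alpha^2(|Tr(B)|+\|B\|^2).$$
Now apply (6.3) and Lemma 6.2. □

## 7. ITERATION COMPLEXITY

**Theorem 7.1.** *Let $p\ge1$, and let $n\ge4$ be even. There is a starting point for Algorithm 1 on $(P_n)$ with the following properties, for all $0<\varepsilon\le cn$.*

i) *If $n\ge p^{9p}$, every choice of admissible steps has $N(\varepsilon)=\Omega(q^p\log\frac n\varepsilon)$.*

ii) *If $n\ge p^{20}$, exact line search has $N(\varepsilon)=\Omega(\min\{q^p,\sqrt n/p^6\}\log\frac n\varepsilon)$.*

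*Proof.* We may assume that $N=N(\varepsilon)$ is finite. By Lemma 3.4 iii) and the restriction on $\varepsilon$, the step sizes sum to $T=\Omega(J)$. If $p<p_0$, start at $X=S=E$. Then both claims follow from $N\ge T$.

If $p\ge p_0$, start at (5.1). Lemmas 5.3 and 5.5 and the Cauchy–Schwarz inequality give
$$\frac{T^2}N\le\sum\alpha^2=O\Big(\Big(\frac{p^6}{\sqrt n}+q^{-p}\Big)T\Big).$$
Thus $N=\Omega(\min\{q^p,\sqrt n/p^6\}J)$. If $n\ge p^{9p}$, the minimum is $q^p$. □

**Theorem 7.2.** *Let $p\ge1$. On every strictly complementary SDO problem, from every starting point allowed in Algorithm 1 and for $\varepsilon\le n/2$, the damped rule with cap $1/p$ has*
$$N(\varepsilon)\le K+O\Big(q^p\log\frac n\varepsilon\Big).$$
*On every LO problem, the damped rule with cap $1$ has $N(\varepsilon)\le K+O(\log\frac n\varepsilon)$.*

*Proof.* By Lemma 6.2, eventually $\bar g\le t_0^{-2}+o(1)$ in every step, so $v_+^2\le(1-c\alpha)v^2$. The step sizes of one outer iteration then sum to $O(1)$. By Lemma 6.1, the earlier outer iterations contain at most $K$ steps. So it suffices to show that, eventually, every accepted step is $\Omega(q^{-p})$ for SDO and $\Omega(1)$ for LO.

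We have $K\mu\le K(1-\theta)^j=o(1/j)$. For LO, Lemma 6.3 therefore shows that (6.2) eventually holds for all $\alpha\le c$. Since $\alpha^*\ge c$, this case is proved.

For SDO, among any $j_0$ consecutive outer iterations there is one whose step sizes sum to at least $1/j_0$. Because of the cap, some final segment of it has total step size between $1/(j_0p)$ and $2/p$. By Lemma 3.4, the steps of this segment begin with $v\le t_0+O(1/p)$, where $\gamma=\Omega(pq^{-p})$. So $\sum\alpha\gamma=\Omega(q^{-p})$ over these $j_0$ outer iterations.

Let $\Phi_j$ be the value of $\Phi$ at the beginning of the $j$-th outer iteration. From (6.2) and (6.3), eventually
$$\Phi_{j+j_0}\le(1-cq^{-p})\Phi_j+O(1/j).$$
Hence eventually $\Phi=O(q^p/j)$ throughout the $j$-th outer iteration. Lemma 6.3 now shows that (6.2) holds for all $\alpha\le cq^{-p}$. The accepted step is at least $\min\{\alpha^*,1/p,cq^{-p}/2\}=\Omega(q^{-p})$. □

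Define the *cost per digit* of an infinite run as $\limsup_{\varepsilon\to0}N(\varepsilon)/\log\frac1\varepsilon$. For a class of problems, take the infimum of this cost over admissible steps, and then the supremum over problems and starting points. We call the result the *optimal worst-case cost per digit*.

**Corollary 7.3.** *For even $n\ge\max\{4,p^{9p}\}$, the optimal worst-case cost per digit of Algorithm 1 on strictly complementary SDO problems of order $n$ is $\Theta(q^p)$. On LO problems it is $\Theta(1)$, for all $n$ and $p$.*

*Proof.* Combine Theorems 7.1 and 7.2. The lower bound for LO is Lemma 3.4 iii). □

**Corollary 7.4.** *Let $\tau=n$ and $p=\log n$, with $n$ even and sufficiently large. On $(P_n)$, from the point (5.1), exact line search satisfies*
$$\Omega\Big(\frac{\sqrt n}{\log^6n}\log\frac n\varepsilon\Big)\le N(\varepsilon)\le O\Big(\sqrt n\log n\log\frac n\varepsilon\Big)\qquad\text{for all }0<\varepsilon\le1.$$

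*Proof.* Here $q=(e^{\sqrt3}-1)/(e-1)>\sqrt e$, so $q^p>\sqrt n$. Apply Theorem 7.1 ii) and Lemma 2.1. □

**Remark 7.5.** The constant $K$ in Theorem 7.2 depends on the data, but the worst-case bound of [4] can be kept as well. Let $L$ be the integer bound of Lemma 2.1. The proof of Theorem 7.2 shows that $j$ outer iterations of the damped rule take at most $K+L_1j$ steps, where $L_1=O(q^p)$, uniformly in the starting state. If $L_1>L$, use exact line search throughout.

Otherwise, use the damped rule. Whenever the total number of damped steps reaches $LJ$ during outer iteration $J$, switch to exact line search until the end of outer iteration $2J$, and then restart the damped rule. The first $J$ outer iterations contain at most $2LJ$ steps. After a switch with $LJ>K$, no further switch occurs. This method has both the iteration bound of [4] and cost per digit $O(q^p)$ on strictly complementary problems.

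## 8. CONCLUDING REMARKS

The parameter $p$ in (1.1) has two effects. It steepens the barrier for $t<1$, which improves the classical bound. It also reduces the centering term at the edge of the neighborhood to $u(t_0)=q^{-p}$. For LO, this second effect need not raise the cost per digit. For SDO, the centering term must offset a relative drift of order $\alpha^2$ per step, and for large $n$ the price is $\Theta(q^p)$ admissible steps per digit.

Our lower bounds do not cover steps beyond $\alpha^*$, and for $p^{20}\le n<p^{9p}$ they cover only exact line search. We have not optimized these size conditions or the factor $p^6$. The experiments in [4] use $\tau=1$, so they motivate our question but are not explained by our theorems. It would be interesting to determine the cost per digit for such small thresholds.
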